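\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\VIF}{\mathrm{VIF}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\avg}{avg}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{ex}{Example}
\newtheorem{assumption}{Assumption}

\title{The price of adjustment in additive exposure models with overlapping networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Units in an experiment often belong to several networks, and these networks share neighbors.
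We study additive exposure models whose $K$ components count treated neighbors in arbitrary overlapping sets, each acting through an unrestricted dose--response curve.
Overlap makes some exposures impossible, so the usual positivity condition fails.
We define the price of adjustment as the largest factor by which removing the other components inflates the second moment of the best unbiased weight for a contrast in the first component.
Under a Bernoulli design with $K$ smaller than the degree $d$ of that component, we show that the price lies between the variance inflation factor (VIF) of ordinary linear regression and $(d-1)/(d-K)$ times the VIF.
It equals the VIF when $(K-1)/(d-1)\le(1-1/\VIF)^2/25$.
For every fixed $K$, the price is within a constant of the VIF on all networks, for independent treatments with known probabilities bounded away from zero and one.
The constant cannot be uniform in $K$: for $d$ a power of two and $K\ge 8d$, the ratio can be at least $K/(16d)$.
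The upper bound comes from an extension of the maximal correlation theorem of Dembo, Kagan and Shepp to many overlapping sums.
The lower bound shows that an eigenvalue identity of Guo and Zhang fails without their condition on the sets.
\end{abstract}

\section{Introduction}
A treatment can reach a person through relatives, through coworkers and through nearby households.
A researcher who wants the spillover effect along one of these networks has to separate it from the others.
This is difficult because the same neighbor may appear in several networks, so that the numbers of treated neighbors cannot be varied freely.

One solution is to assume that the outcome is linear in these numbers.
The cost of separating the networks is then the familiar variance inflation factor, which is computed from a $K\times K$ table of shared neighbors.
Linearity is a strong assumption, since it excludes thresholds and saturation.
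The additive exposure model of \citet{kung2022} is much weaker: the networks do not interact, but each acts through an arbitrary curve, and the curves differ between units.
Kung and Sussman describe the linear unbiased estimators (LUEs) of this model and argue, through an example and simulations, that it pays to use exposures that look unrelated to the estimand.
They do not bound the precision that can be reached in this way.
Their characterization of optimal estimators also requires every combination of exposure components to have positive probability, which fails as soon as two networks share a neighbor.

In this paper, we determine when the additive model can separate the networks at the same relative cost as the linear model.
Let $\Pi$ be the worst-case factor by which adjustment for the other $K-1$ networks inflates the second moment of the best unbiased weight, and let $d$ be the unit's degree in the network of interest.
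Our main result is that, under a Bernoulli design and for $K<d$,
\begin{equation}\label{eq:intro}
\VIF\;\le\;\Pi\;\le\;\frac{d-1}{d-K}\,\VIF ,
\end{equation}
whatever the sizes and overlaps of the neighborhoods.
If moreover $(K-1)/(d-1)\le(1-1/\VIF)^2/25$, then $\Pi=\VIF$ exactly.
For the effect of treating all neighbors versus none, the inflation tends to one when $K\cdot\VIF/d\to0$ and the treatment probability is fixed.
For every $K$, the whole dose--response curve can be estimated without bias if and only if the VIF is finite.
For fixed $K$, the ratio $\Pi/\VIF$ is bounded over all networks, even with unequal known treatment probabilities bounded away from zero and one.
Finally, we construct networks with $K$ much larger than $d$ on which the VIF is at most two and $\Pi$ is arbitrarily large.

Section~\ref{sec:background} reviews earlier work.
Sections~\ref{sec:model} and~\ref{sec:lue} set up the model and define the price.
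Section~\ref{sec:optimal} gives the optimal weights and the main result.
Section~\ref{sec:many} treats models with many components, and Section~\ref{sec:unequal} treats unequal probabilities.
All proofs are in the appendices.

\section{Background}\label{sec:background}
Exposure mappings were developed by \citet{aronow2017}, who estimate contrasts between exposures with the weights of \citet{horvitz1952}.
\citet{sussman2017} introduced minimum integrated variance (MIV) LUEs for network experiments, and \citet{kung2022} extended them to additive models with any number of components.
\citet{egami2021} studied the bias caused by ignoring a network that overlaps the observed one.

The unbiased weight of smallest second moment is a Riesz representer.
It appears as the pseudoinverse estimator of \citet{swaminathan2017} and \citet{eichhorn2024}, and in general form in \citet{harshaw2022}.
For outcomes that are low-order polynomials in the treatments, \citet{cortez2023} bound its variance under Bernoulli designs.
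Our outcomes may have any order, and our question is how large the representer is.
A complementary line of work optimizes the design \citep{kandiros2024,kandiros2026,karwa2026}, whereas we take independent assignment as given.

In additive regression, near dependence among nonlinear transformations of the regressors is called concurvity \citep{buja1989}.
The classical bound on it \citep{stone1985} needs a joint density that is bounded below, and so does not apply here.
\citet{dembo2001} proved that the maximal correlation between two nested sums of i.i.d.\ variables is their linear correlation, and \citet{yu2008} extended this to two overlapping sums.
These results give $\Pi=\VIF$ for $K=2$.

The closest work to ours is \citet{guo2022}.
For symmetric functions of $K$ groups of i.i.d.\ variables, they use the decomposition of \citet{hoeffding1948} to reduce the problem to one matrix for each order, and we use the same reduction.
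They show that the largest eigenvalue of the nonlinear correlation matrix is attained at first order.
They obtain the same conclusion for the smallest eigenvalue under a combinatorial condition on the groups, which holds for example when the groups have a common element.
It is the smallest eigenvalue that matters for estimation.
Theorem~\ref{thm:ineq} bounds it for arbitrary groups, and Theorem~\ref{thm:sharp} shows that the exact identity fails in general.

\subsection{Potential Outcomes Framework}
There are $n$ units and a treatment allocation $\mathbf z\in\{0,1\}^n$.
Unit $i$ has fixed potential outcomes $Y_i(\mathbf z)$, and we see the one selected by the realized allocation.
Treatments are independent, with known probabilities $p_j=\Prob(z_j=1)\in(0,1)$.
A \emph{Bernoulli design} has $p_j=p$ for all $j$.
We work with one unit and omit its index, except when we average over units.
For $v\in\R^n$ and $S\subseteq\{1,\dots,n\}$, we write $v(S)=\sum_{j\in S}v_j$, and $\one_S$ denotes the indicator vector of $S$.

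\section{Exposure Models with Overlapping Networks}\label{sec:model}
\begin{definition}[Treated-degree exposure]
Let $\N_1,\dots,\N_K$, with $K\ge2$, be known nonempty sets of units, of sizes $d_1,\dots,d_K$.
The exposure is $\vec e=(e_1,\dots,e_K)$, where $e_k=\sum_{j\in\N_k}z_j$.
We write $d=d_1$ and $N=|\N_1\cup\dots\cup\N_K|$.
\end{definition}

\begin{assumption}[Additivity]
There are unrestricted real parameters $\alpha$ and $\theta_{k,m}$, with $\theta_{k,0}=0$, such that $Y(\mathbf z)=\alpha+\sum_{k=1}^K\theta_{k,e_k}$.
\end{assumption}

\noindent Equivalently, $Y=\sum_k f_k(e_k)$ for arbitrary functions $f_k$.
Our estimands are the \emph{contrasts} in the first component,
\[
\tau_c=\sum_{m=0}^d c_m\theta_{1,m}=\sum_{m=0}^d c_mf_1(m),\qquad \sum_m c_m=0,\quad c\ne0 .
\]
They include each $\theta_{1,m}$ with $m\ge1$, and the effect of shifting the distribution of $e_1$ while the other components are held fixed.

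Our bounds depend on the networks through two quantities from linear regression.
Let $a_k=\one_{\N_k}$, let $L$ be the span of $a_1,\dots,a_K$, and let $H$ be the orthogonal projection onto $L$.
Under a Bernoulli design, the correlation matrix of $\vec e$ is $R_{kl}=|\N_k\cap\N_l|/\sqrt{d_kd_l}$.

\begin{definition}[Variance inflation and leverage]
Set
\[
\VIF=\frac{d}{\mathrm{dist}^2\big(a_1,\mathrm{span}(a_2,\dots,a_K)\big)},\qquad
h_k=\sum_{j\in\N_k}H_{jj},\qquad
\varepsilon_k=\frac{h_k-1}{d_k-1},
\]
with $\varepsilon_k=0$ if $d_k=1$.
\end{definition}

\noindent If $R$ is invertible, then $\VIF=(R^{-1})_{11}$.
Since $Ha_k=a_k$ and $H$ has trace at most $K$, we have $1\le h_k\le\min(K,d_k)$.
Hence $0\le\varepsilon_k\le1$, and
\begin{equation}\label{eq:eps}
\varepsilon_k\le\frac{K-1}{d_k-1}\qquad\text{for }d_k\ge2 .
\end{equation}
A \emph{cell} is a maximal set of neighbors that belong to exactly the same sets $\N_k$.
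Vectors in $L$ are constant on cells, and $H_{jj}=\max_{v\in L\setminus\{0\}}v_j^2/\|v\|^2$.
So the leverage $H_{jj}$ is at most the reciprocal of the size of the cell of $j$.

\begin{ex}[One network]\label{ex:one}
In the running example of \citet{kung2022}, $\N_1$ is the set of neighbors of the unit and $\N_2$ contains only the unit itself.
The sets are disjoint, so $\VIF=1$ and $\varepsilon_1=0$.
\end{ex}

\begin{ex}[Three networks]\label{ex:three}
Let $A,B,C$ be disjoint sets of size $s$, and let $\N_1=A\cup B$, $\N_2=A\cup C$ and $\N_3=B\cup C$.
Then $\VIF=3/2$.
The sum $e_1+e_2+e_3$ is always even, so no allocation changes $e_1$ by one while fixing $e_2$ and $e_3$.
In fact $(-1)^{e_1}$ is a function of $(e_2,e_3)$, and $\theta_{1,1}$ would not be identified if the last two components could interact.
This holds however large $s$ is, so a normal approximation to $\vec e$ cannot decide what is estimable.
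\end{ex}

\section{Linear Unbiased Estimators}\label{sec:lue}
A linear estimator has the form $w(\mathbf z)Y(\mathbf z)$.
We call the weight $w$ \emph{unbiased} for $\tau_c$ if $\E[wY]=\tau_c$ for all parameter values.
If the other components were known to have no effect, the unbiased weight of least second moment would be the Horvitz--Thompson weight $w^\circ$, which equals $c_m/\Prob(e_1=m)$ when $e_1=m$.
We use it as a benchmark.

\begin{definition}[Price of adjustment]
Let
\[
V^\circ(c)=\sum_{m=0}^d\frac{c_m^2}{\Prob(e_1=m)},\qquad
V^*(c)=\min_{w\text{ unbiased}}\E[w^2],\qquad
\Pi=\sup_c\frac{V^*(c)}{V^\circ(c)},
\]
where $V^*(c)=\infty$ if there is no unbiased weight.
\end{definition}

\begin{proposition}\label{prop:dual}
A weight $w$ is unbiased for $\tau_c$ if and only if $\E[w\mid e_1]=w^\circ$ and $\E[w\mid e_k]=0$ for all $k\ge2$.
The minimizing weight $w^*$, when it exists, is an additive function of $\vec e$.
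The price $\Pi$ is the smallest constant $C$ such that
\begin{equation}\label{eq:dual}
\Var\big(f_1(e_1)\big)\le C\,\Var\Big(\sum_{k=1}^Kf_k(e_k)\Big)\qquad\text{for all }f_1,\dots,f_K,
\end{equation}
and $\Pi=\infty$ if there is no such constant.
\end{proposition}

\noindent The first sentence restates the constraints of \citet{kung2022} for a general contrast, and it implies $V^*(c)\ge V^\circ(c)$.
The next proposition explains why $V^*$ is the quantity to study.
Let each unit $i$ have its own sets and its own contrast $\tau_i$, with $V_i^*<\infty$.
Put $\bar\tau=n^{-1}\sum_i\tau_i$ and $\hat\tau=n^{-1}\sum_iw_i^*Y_i$.

\begin{proposition}\label{prop:ivar}
\begin{enumerate}
\item[(a)] If $|Y_i|\le B$ for all $i$, and each treatment enters the exposures of at most $\Delta$ units, then $\Var(\hat\tau)\le\Delta B^2n^{-2}\sum_iV_i^*$.
\item[(b)] Give the parameters a nondegenerate centered Gaussian prior $\pi$, independent across units, with $\Var_\pi Y_i(\mathbf z)=\sigma^2$ for all $i$ and $\mathbf z$.
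Then $\hat\tau$ has the smallest integrated variance among all unbiased estimators of $\bar\tau$, linear or not.
The minimum is $n^{-2}\sum_i(\sigma^2V_i^*-\Var_\pi\tau_i)$.
\end{enumerate}
\end{proposition}

\noindent The prior in (b) arises when all values $f_k(m)$ are independent $N(0,\sigma^2/K)$.
Both parts follow from standard arguments: (a) is a variance drop inequality \citep{madiman2007}, and (b) is a bound of the type of \citet{godambe1965}.

\section{Optimal Linear Unbiased Estimators}\label{sec:optimal}
\subsection{Optimal Weights under a Bernoulli Design}
For a set $T$ of units, let $\chi_T=\prod_{j\in T}(z_j-p)/\sqrt{p(1-p)}$.
The sum of $\chi_T$ over all $T\subseteq\N_k$ of size $\ell$ is a Krawtchouk polynomial in $e_k$, which we denote by $\psi_{k,\ell}(e_k)$.
Let $a_k^{(\ell)}$ be the vector, indexed by the sets $T$ of size $\ell$, with entries $\I\{T\subseteq\N_k\}$.
The Gram matrix $M_\ell$ of these vectors has entries $\binom{|\N_k\cap\N_l|}{\ell}$.
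For $1\le\ell\le d$, define
\[
\VIF_\ell=\binom d\ell\Big/\mathrm{dist}^2\big(a_1^{(\ell)},\mathrm{span}(a_2^{(\ell)},\dots,a_K^{(\ell)})\big),
\]
so that $\VIF_1=\VIF$.

\begin{proposition}\label{prop:formula}
Under a Bernoulli design, let $\gamma_\ell=\sum_mc_m\psi_{1,\ell}(m)$ and $\omega_\ell=\gamma_\ell^2/\binom d\ell$.
Then, with $0\cdot\infty=0$,
\[
V^\circ(c)=\sum_{\ell=1}^d\omega_\ell,\qquad
V^*(c)=\sum_{\ell=1}^d\omega_\ell\,\VIF_\ell,\qquad
\Pi=\max_{1\le\ell\le d}\VIF_\ell .
\]
If $\Pi<\infty$, then $w^*=\sum_{\ell=1}^d\gamma_\ell\sum_kx^{(\ell)}_k\psi_{k,\ell}(e_k)$, where $M_\ell x^{(\ell)}=(1,0,\dots,0)^T$.
\end{proposition}

\noindent The optimal weight is therefore found by solving $d$ linear systems of size $K$, without listing the exposures.
It remains to compare the higher orders $\VIF_\ell$ with the first.

\subsection{Characterization of the Price}
The comparison rests on the following inequality, which is not restricted to binary treatments.

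\begin{theorem}[Variance inequality for overlapping sets]\label{thm:ineq}
Let $z_1,\dots,z_n$ be i.i.d.\ with values in any measurable space, and let $f_k$ be a square-integrable symmetric function of $(z_j)_{j\in\N_k}$.
If $\lambda_1,\dots,\lambda_K\ge0$ and $R-\mathrm{diag}(\lambda_1,\dots,\lambda_K)$ is positive semi-definite, then
\[
\Var\Big(\sum_{k=1}^Kf_k\Big)\ \ge\ \sum_{k=1}^K(1-\varepsilon_k)\,\lambda_k\,\Var(f_k).
\]
\end{theorem}

\noindent The proof (Appendix~\ref{app:ineq}) fixes $\ell-1$ of the $\ell$ treatments in an interaction, in the spirit of the localization method of \citet{garland1973}.
The coefficients of the remaining treatment form a vector in $L$ with $\ell-1$ equal coordinates deleted.
Since $L$ has dimension at most $K$, a random set of coordinates can carry little more than its proportional share of such a vector.

Taking every $\lambda_k$ equal to $\lambda_{\min}(R)$ bounds the smallest eigenvalue studied by \citet{guo2022}.
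The loss $\varepsilon_k$ disappears if the treatments are infinitely divisible doses and each $f_k$ depends on the total dose in $\N_k$.
To see this, split each dose into $m$ i.i.d.\ parts, which leaves $R$ unchanged, and let $m\to\infty$ in \eqref{eq:eps}.

Taking $\lambda=(1/\VIF,0,\dots,0)$ gives the first part of our main result.

\begin{theorem}[The price is the linear VIF]\label{thm:main}
Consider a Bernoulli design with $d\ge2$ and $\VIF<\infty$.
Let $\varepsilon=\varepsilon_1$ and suppose that $\varepsilon<1$, as is the case whenever $K<d$.
\begin{enumerate}
\item[(a)] $\VIF\le\Pi\le\VIF/(1-\varepsilon)$. In particular, \eqref{eq:intro} holds for $K<d$.
\item[(b)] If $\varepsilon\le(1-1/\VIF)^2/25$, then $\Pi=\VIF$.
\item[(c)] For the estimand $\theta_{1,d}$, we have $V^\circ=p^{-d}+(1-p)^{-d}$ and
\[
1\le\sqrt{\frac{V^*}{V^\circ}}\le\frac1{1-\varepsilon}\left(\sqrt{1+\frac{4\,\VIF}{d\min(p,1-p)}}+\sqrt{\varepsilon\,\VIF}\right).
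\]
Hence $V^*/V^\circ\to1$ if $p$ is fixed and $K\cdot\VIF/d\to0$.
\end{enumerate}
\end{theorem}

\noindent Part (a) also applies to many models with $K\ge d$.
For instance, if every cell in $\N_1$ has at least two members, then $h_1\le d/2$ and $\Pi\le2\,\VIF$.
Part (b) says that no contrast is harder to adjust than the linear one.
Part (c) concerns the estimand of \citet{kung2022}: in the stated limit, its weights can be made as small as if the other networks had no effect.
Parts (b) and (c) come from a bound on $\VIF_\ell$ that improves with $\ell$ (Lemma~\ref{lem:decay}).

\subsection{Example: One and Three Networks}
In Example~\ref{ex:one}, Theorem~\ref{thm:main} gives $\Pi=1$, so $w^*=w^\circ$.
For $\theta_{1,d}$ and $p=1/2$, this is the average of the two two-term estimators.
That average was close to optimal in the simulations of \citet{kung2022}.

In Example~\ref{ex:three}, let $\rho_\ell=\binom s\ell/\binom{2s}\ell$.
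Inverting a $3\times3$ matrix gives $\VIF_\ell=(1+\rho_\ell)/[(1-\rho_\ell)(1+2\rho_\ell)]$, so $\Pi=3/2$.
In particular $\theta_{1,1}$ has an LUE, although it has no two-term estimator.
For $\theta_{1,d}$, the only two-term estimator compares the exposures $(2s,s,s)$ and $(0,s,s)$.
At $p=1/2$, Proposition~\ref{prop:formula} gives the following second moments of the weights.
\begin{center}
\begin{tabular}{cccc}
\hline
$d$ & benchmark $V^\circ$ & optimal $V^*$ & two-term\\
\hline
4 & 32 & 40.0 & 128\\
6 & 128 & 140.4 & 1024\\
8 & 512 & 530.2 & 8192\\
\hline
\end{tabular}
\end{center}
By Theorem~\ref{thm:main}(c), the gain from using all exposures is asymptotically $2^{d/2}$.

\section{Models with Many Exposure Components}\label{sec:many}
When $K\ge d$, every neighbor can have leverage one, and then Theorem~\ref{thm:main} does not apply.
The linear model still decides which effects can be estimated.

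\begin{theorem}[Existence for every $K$]\label{thm:exist}
If $\VIF=\infty$, then no $\theta_{1,m}$ with $m\ge1$ has an unbiased estimator under any design.
If $\VIF<\infty$, then under a Bernoulli design every contrast has an LUE, and
\[
\Pi\le\min\left\{\binom{N-1}{d-1},\ 2^{4K^2}\right\}\VIF .
\]
\end{theorem}

\noindent The linear model does not always decide how precisely they can be estimated.

\begin{theorem}[Failure of the linear benchmark]\label{thm:sharp}
For every Bernoulli design and $n$ large enough, there are sets $\N_k$ with each of the following properties.
\begin{enumerate}
\item[(a)] For any power of two $d\ge2$ and any $K\ge8d$: $\VIF\le2$ and $\Pi\ge\dfrac K{16d}\,\VIF$.
\item[(b)] For any $d\ge2$ and any multiple $N$ of $d$ with $N\ge d^2$, with $K$ unrestricted: $\VIF\le2$ and $\Pi\ge\dfrac1{2d}\dbinom{N-1}{d-1}\VIF$.
\item[(c)] For any $\delta>0$, with $K$ unrestricted: $\lambda_{\min}(R)\ge1/2$, but some quadratic functions $f_k$ satisfy $\Var\big(\sum_kf_k(e_k)\big)<\delta\sum_k\Var\big(f_k(e_k)\big)$.
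\end{enumerate}
\end{theorem}

\noindent Together, Theorems~\ref{thm:main} and~\ref{thm:sharp}(a) place the transition at $K$ of order $d$.
The worst-case ratio $\Pi/\VIF$ tends to one when $K/d\to0$, is at most two when $K\le d/2$, and is unbounded when $K/d\to\infty$ with $d$ a power of two.
Part (b) shows that, for the stated $N$, the binomial bound in Theorem~\ref{thm:exist} is sharp up to a factor $2d$.
Part (c) shows that the identity of \citet{guo2022} for the smallest eigenvalue fails for general sets, even up to a constant factor.

The constructions use that a binary treatment equals its own square.
As a result, squares of many balanced counts can be combined to nearly reproduce the quadratic part of a function of $e_1$, although no linear combination of those counts is close to $e_1$.

\section{Unequal Treatment Probabilities}\label{sec:unequal}
In stratified experiments and observational studies, the probabilities $p_j$ vary.
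The orders then no longer separate as in Proposition~\ref{prop:formula}.
The VIF computed from the sets alone still controls the price.

\begin{theorem}\label{thm:unequal}
Let the treatments be independent with $\eta\le p_j\le1-\eta$, where $0<\eta\le1/2$, and let $\VIF<\infty$.
Then
\[
2\eta\,\VIF\le\Pi\le C(K,\eta)\,\VIF,
\]
where $C(K,\eta)$ is finite and depends only on $K$ and $\eta$.
If in addition $\max_jH_{jj}\le\eta/(8\log(K/\eta))$, then $\Pi\le3\eta^{-2}\,\VIF$.
\end{theorem}

\noindent The leverage condition holds, for example, when every cell has at least $8\eta^{-1}\log(K/\eta)$ members.
The proof (Appendix~\ref{app:unequal}) writes each treatment as a mixture that contains a fair coin, a device known as Bernoulli part extraction \citep{mcdonald1979}.
It then applies the earlier theorems to the neighbors whose treatments were decided by those coins.

\section{Discussion}
We compared the additive exposure model with the linear model when the exposure components are treated degrees in overlapping networks.
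Under a Bernoulli design with few networks relative to the degree, leaving every dose--response curve unrestricted adds almost nothing to the worst-case cost of adjustment.
A researcher can therefore assess a study of several spillover channels from the table of shared neighbors.
With many more networks than neighbors, the linear VIF can be arbitrarily optimistic, and the factors $\VIF_\ell$ should be computed from the same table.

The price is relative to the Horvitz--Thompson benchmark under the same design.
That benchmark is exponential in $d$ for $\theta_{1,d}$, so our results do not make this estimand easy under independent assignment.
The exact optimality in Proposition~\ref{prop:ivar}(b) is for Gaussian priors with constant outcome variance.
We also assumed that the networks and treatment probabilities are known.

Several questions remain open.
We do not know whether $\Pi/\VIF$ stays bounded when $d\le K\le Cd$ for a fixed $C$.
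Its worst-case growth in $K$ lies between the linear bound of Theorem~\ref{thm:sharp}(a) and the bound $2^{4K^2}$, which we do not expect to be sharp.
Dependent designs, such as complete or cluster randomization, will need other arguments.

\appendix

\section{Unbiased Weights}
\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Unbiasedness says that $\E[wF]=\E[w^\circ f_1(e_1)]$ for every $F=\sum_kf_k(e_k)$.
Varying one $f_k$ at a time gives the stated constraints.
Projecting $w$ onto the space $\mathcal F$ of such sums preserves the constraints and cannot increase $\E[w^2]$.
Hence $w^*\in\mathcal F$.

Suppose that \eqref{eq:dual} holds with a finite $C$.
Since $\E w^\circ=0$,
\[
\tau_c^2=\Cov(w^\circ,f_1)^2\le V^\circ(c)\,\Var(f_1)\le C\,V^\circ(c)\,\E[F^2].
\]
So $F\mapsto\tau_c$ is a well-defined linear functional on $\mathcal F$ with squared norm at most $CV^\circ(c)$.
Its Riesz representer is an unbiased weight, and thus $\Pi\le C$.

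Conversely, suppose that $\Pi<\infty$ and that $f_1$ is not constant.
Take $c_m=\Prob(e_1=m)(f_1(m)-\E f_1)$, so that $\tau_c=V^\circ(c)=\Var(f_1)$.
Since $\E w^*=0$,
\[
\Var(f_1)^2=\Cov(w^*,F)^2\le\Pi\,\Var(f_1)\,\Var(F).
\]
This is \eqref{eq:dual} with $C=\Pi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ivar}]
(a) Expand $X_i=w_i^*Y_i$ as $\sum_TX_{i,T}\chi_T$, where $\chi_T$ is the product of the standardized treatments in $T$.
The variable $X_i$ depends only on the exposure of unit $i$.
So for each $T\ne\emptyset$, at most $\Delta$ of the coefficients $X_{i,T}$ are nonzero.
By Cauchy--Schwarz,
\[
\Var\Big(\sum_iX_i\Big)=\sum_{T\ne\emptyset}\Big(\sum_iX_{i,T}\Big)^2\le\Delta\sum_i\E[X_i^2]\le\Delta B^2\sum_iV_i^*.
\]

(b) Let $\tilde\tau$ be an unbiased function of $\mathbf z$ and the observed outcomes, with finite integrated variance.
For each $\mathbf z$, define $w_i(\mathbf z)=n\,\E_\pi[\tilde\tau\,Y_i(\mathbf z)]/\sigma^2$.
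Let $\zeta$ be a linear function of the parameters of unit $i$.
Its conditional expectation under $\pi$, given all the observed outcomes, is $\Cov_\pi(\zeta,Y_i(\mathbf z))Y_i(\mathbf z)/\sigma^2$.
Therefore $n\,\E_\pi[\tilde\tau\zeta]=w_i(\mathbf z)\Cov_\pi(\zeta,Y_i(\mathbf z))$.

Averaging over the design gives $\Cov_\pi(\zeta,\tau_i)=\Cov_\pi(\zeta,\E[w_iY_i])$ for all such $\zeta$.
Since $\pi$ is nondegenerate, $w_i$ is an unbiased weight.
Bessel's inequality gives $\E_\pi[\tilde\tau^2]\ge\sigma^2n^{-2}\sum_iw_i(\mathbf z)^2$ for each $\mathbf z$.
The integrated variance is $\E\,\E_\pi[\tilde\tau^2]-\E_\pi[\bar\tau^2]$, so it is at least the stated value.
Equality holds for $\hat\tau$.
\end{proof}

\section{Optimal Weights and the Price}
For any vectors $b_1,\dots,b_K$, the smallest value of $\|\beta\|^2$ subject to $\langle\beta,b_k\rangle=\I\{k=1\}$ is $\mathrm{dist}^{-2}(b_1,\mathrm{span}(b_2,\dots,b_K))$.
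When it is finite, the minimizer is unique and lies in the span of the $b_k$.
Thus
\begin{equation}\label{eq:vifdual}
\VIF_\ell=\binom d\ell\min\big\{\|\beta\|^2:\ \langle\beta,a_k^{(\ell)}\rangle=\I\{k=1\}\text{ for all }k\big\}.
\end{equation}
We write $u$ for the minimizer at $\ell=1$.
It satisfies $u\in L$, $u(\N_k)=\I\{k=1\}$ and $d\|u\|^2=\VIF$.

\subsection{Optimal Weights}
\begin{proof}[Proof of Proposition~\ref{prop:formula}]
The $\chi_T$ are an orthonormal basis of the functions of $\mathbf z$.
The functions $\psi_{k,0},\dots,\psi_{k,d_k}$ are nonzero and orthogonal, so they are a basis of the functions of $e_k$.
Since $\E[w^\circ\psi_{1,\ell}]=\gamma_\ell$ and $\E[\psi_{1,\ell}^2]=\binom d\ell$, Parseval's identity gives the formula for $V^\circ$.

Write $w=\sum_T\beta_T\chi_T$, and let $\beta^{(\ell)}$ collect the coefficients with $|T|=\ell$.
Then $w$ is unbiased exactly when $\langle\beta^{(\ell)},a_k^{(\ell)}\rangle=\gamma_\ell\I\{k=1\}$ for all $k$ and $\ell$, where $\gamma_\ell=0$ for $\ell=0$ and $\ell>d$.
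These constraints and $\E[w^2]=\sum_\ell\|\beta^{(\ell)}\|^2$ both separate over $\ell$.
Equation~\eqref{eq:vifdual} now gives $V^*$ and $w^*$.
Finally, $(\gamma_1,\dots,\gamma_d)$ ranges over all nonzero vectors as $c$ ranges over contrasts, which gives $\Pi$.
\end{proof}

\subsection{The Variance Inequality}\label{app:ineq}
\begin{lemma}\label{lem:avg}
For $1\le r<d_k$, the average over all $S\subseteq\N_k$ of size $r$ satisfies
\[
\avg_S\Big(1-\frac{\|H\one_S\|^2}{r}\Big)=(1-\varepsilon_k)\,\frac{d_k-r}{d_k}.
\]
\end{lemma}
\begin{proof}
The entries of $H$ in $\N_k\times\N_k$ sum to $a_k^THa_k=d_k$, and its diagonal entries there sum to $h_k$.
Hence
\[
\avg_S\one_S^TH\one_S=\frac r{d_k}h_k+\frac{r(r-1)}{d_k(d_k-1)}(d_k-h_k).
\]
The average in the lemma is therefore $(d_k-h_k)(d_k-r)/[d_k(d_k-1)]$.
It remains to note that $1-\varepsilon_k=(d_k-h_k)/(d_k-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
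The hypothesis says that $\|\sum_kx_ka_k\|^2\ge\sum_k\lambda_kd_kx_k^2$ for all $x\in\R^K$.
Fix $x$, and put $D_T=\sum_{k:\,T\subseteq\N_k}x_k$.
We first show that, for every $\ell\ge1$,
\begin{equation}\label{eq:level}
\sum_{|T|=\ell}D_T^2\ \ge\ \sum_k(1-\varepsilon_k)\lambda_k\binom{d_k}\ell x_k^2 .
\end{equation}
For $\ell=1$, this follows from the hypothesis.

Let $\ell\ge2$ and $r=\ell-1$.
For a set $S$ of size $r$, define $v_S=\sum_{k:\,S\subseteq\N_k}x_ka_k\in L$.
Its $j$th coordinate is $D_{S\cup\{j\}}$, so it is constant on $S$.
Also $\langle v_S,\one_S\rangle=\langle v_S,H\one_S\rangle$.
By Cauchy--Schwarz,
\[
\sum_{j\notin S}D_{S\cup\{j\}}^2=\|v_S\|^2-\frac{\langle v_S,\one_S\rangle^2}r\ \ge\ \|v_S\|^2\Big(1-\frac{\|H\one_S\|^2}r\Big).
\]
The last factor is nonnegative, and $\|v_S\|^2\ge\sum_{k:\,S\subseteq\N_k}\lambda_kd_kx_k^2$.
Now sum over $S$.
Each $T$ is counted $\ell$ times on the left, so Lemma~\ref{lem:avg} gives
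\[
\ell\sum_{|T|=\ell}D_T^2\ \ge\sum_{k:\,d_k\ge\ell}\lambda_kx_k^2\,(1-\varepsilon_k)(d_k-r)\binom{d_k}r .
\]
Since $(d_k-r)\binom{d_k}r=\ell\binom{d_k}\ell$, this proves \eqref{eq:level}.

Because $f_k$ is symmetric, its Hoeffding decomposition has the form
\[
f_k-\E f_k=\sum_{\emptyset\ne T\subseteq\N_k}\phi_{k,|T|}(\mathbf z_T),
\]
where $\phi_{k,\ell}$ is symmetric and has mean zero in each argument.
Set $\phi_{k,\ell}=0$ for $\ell>d_k$.
Terms with different $T$ are orthogonal, so
\[
\Var\Big(\sum_kf_k\Big)=\sum_{\ell\ge1}\sum_{|T|=\ell}\Big\|\sum_{k:\,T\subseteq\N_k}\phi_{k,\ell}\Big\|_{L^2}^2,
\qquad
\Var(f_k)=\sum_{\ell\ge1}\binom{d_k}\ell\|\phi_{k,\ell}\|_{L^2}^2 .
\]
Expand $\phi_{1,\ell},\dots,\phi_{K,\ell}$ in an orthonormal basis of their span, apply \eqref{eq:level} to each coordinate, and sum over coordinates and over $\ell$.
\end{proof}

\subsection{Higher Orders}
\begin{lemma}\label{lem:decay}
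If $\VIF<\infty$ and $\varepsilon=\varepsilon_1<1$, then for $1\le\ell\le d$,
\[
(1-\varepsilon)\sqrt{\VIF_\ell}\ \le\ \sqrt{1+\frac{\VIF-1}\ell}+\sqrt{\varepsilon\,\VIF}.
\]
\end{lemma}
\begin{proof}
The case $\ell=1$ is immediate, so let $r=\ell-1\ge1$.
Throughout, $S$ ranges over the subsets of $\N_1$ of size $r$.
Put
\[
\xi_S=\one_S-\frac rd\,a_1,\qquad \nu=\|\xi_S\|^2=\frac{r(d-r)}d,\qquad \epsilon_S=\frac{\|H\xi_S\|^2}\nu\in[0,1].
\]
Since $\xi_S\perp a_1$, we have $\|H\one_S\|^2=\nu\epsilon_S+r^2/d$.
Lemma~\ref{lem:avg} then gives $\avg_S\epsilon_S=\varepsilon$.

\medskip\noindent\textbf{A feasible vector.}
For a family $y=(y_S)$ of vectors in $\R^n$, define a vector indexed by the sets $T$ of size $\ell$ by
\[
\Phi(y)_T=\binom dr^{-1}\sum_{j\in T:\ T\setminus\{j\}\subseteq\N_1}\big(y_{T\setminus\{j\}}\big)_j .
\]
By Cauchy--Schwarz and $\ell\binom d\ell=(d-r)\binom dr$,
\begin{equation}\label{eq:phi}
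\binom d\ell\|\Phi(y)\|^2\le(d-r)\avg_S\|y_S\|^2 .
\end{equation}
Take $y_S=(1-\epsilon_S)u-u(S)(\xi_S-H\xi_S)/\nu$.
The vector $\xi_S-H\xi_S$ is orthogonal to $L$, and its inner product with $\one_S$ is $\nu(1-\epsilon_S)$.
So $y_S(S)=0$ and $y_S(\N_k)=(1-\epsilon_S)\I\{k=1\}$.
Consequently,
\[
\langle\Phi(y),a_k^{(\ell)}\rangle=\avg_S\ \I\{S\subseteq\N_k\}\,y_S(\N_k\setminus S)=(1-\varepsilon)\I\{k=1\}.
\]
By \eqref{eq:vifdual}, $(1-\varepsilon)^2\VIF_\ell\le\binom d\ell\|\Phi(y)\|^2$.
We split $y_S=y_S'+y_S''$, where
\[
y_S'=u-u(S)\,\xi_S/\nu,\qquad y_S''=-\epsilon_Su+u(S)\,H\xi_S/\nu .
\]

\medskip\noindent\textbf{The term $y''$.}
As $u\in L$, we have $u(S)=r/d+\langle u,H\xi_S\rangle$.
Thus $y_S''=-\epsilon_Su_\perp+(r/d)H\xi_S/\nu$, where $u_\perp$ is the component of $u$ orthogonal to $H\xi_S$.
Using $\VIF\ge1$,
\[
(d-r)\|y_S''\|^2\le\epsilon_S^2\Big(1-\frac rd\Big)\VIF+\epsilon_S\,\frac rd\le\epsilon_S\VIF .
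\]
By \eqref{eq:phi}, $\binom d\ell\|\Phi(y'')\|^2\le\varepsilon\,\VIF$.

\medskip\noindent\textbf{The term $y'$.}
Let $Q_{\rm in}=\sum_{j\in\N_1}(u_j-1/d)^2$ and $Q_{\rm out}=\sum_{j\notin\N_1}u_j^2$, so that $d(Q_{\rm in}+Q_{\rm out})=\VIF-1$.
The $j$th coordinate of $y'_S$ is $u_j+u(S)/(d-r)$ for $j\in\N_1\setminus S$, and it is $u_j$ for $j\notin\N_1$.
Hence
\[
\Phi(y')_T=\begin{cases}
(d/\ell)\,u(T)\big/\binom d\ell,& T\subseteq\N_1,\\[2pt]
u_j\big/\binom dr,& T\setminus\N_1=\{j\},\\[2pt]
0,&\text{otherwise.}
\end{cases}
\]
By the variance formula for sampling without replacement, the average of $u(T)^2$ over $T\subseteq\N_1$ is $(\ell/d)^2+\ell(d-\ell)Q_{\rm in}/[d(d-1)]$.
Therefore
\[
\binom d\ell\|\Phi(y')\|^2=1+\frac{d(d-\ell)}{\ell(d-1)}Q_{\rm in}+\frac{d-r}\ell Q_{\rm out}\le1+\frac{\VIF-1}\ell .
\]
The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
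(a) The lower bound is $\Pi\ge\VIF_1$.
By the definition of the VIF, $\|\sum_kx_ka_k\|^2\ge dx_1^2/\VIF$.
So Theorem~\ref{thm:ineq} applies with $\lambda=(1/\VIF,0,\dots,0)$, and Proposition~\ref{prop:dual} gives the upper bound.

(b) Let $t=1-1/\VIF$.
For $\ell\ge2$, Lemma~\ref{lem:decay} gives
\[
(1-\varepsilon)\sqrt{\VIF_\ell/\VIF}\le\sqrt{1-t/2}+\sqrt\varepsilon\le1-\frac t4+\frac t5\le1-\frac{t^2}{25}\le1-\varepsilon .
\]
Hence $\max_\ell\VIF_\ell=\VIF$.

(c) Let $q=1-p$.
For this estimand,
\[
\omega_\ell=\binom d\ell\Big[(q/p)^{\ell/2}-(-1)^\ell(p/q)^{\ell/2}\Big]^2\le2\binom d\ell\big[(q/p)^\ell+(p/q)^\ell\big].
\]
We use $1/\ell\le2/(\ell+1)$ and, for $x>0$, the bound $\sum_\ell\binom d\ell x^\ell/(\ell+1)\le(1+x)^{d+1}/[(d+1)x]$.
These give
\[
\sum_{\ell=1}^d\frac{\omega_\ell}\ell\le\frac4{d+1}\Big(\frac{p^{-d}}q+\frac{q^{-d}}p\Big)\le\frac{4V^\circ}{d\min(p,q)} .
\]
By Proposition~\ref{prop:formula}, $V^*/V^\circ$ is the mean of $\VIF_\ell$ under the probabilities $\omega_\ell/V^\circ$.
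Lemma~\ref{lem:decay} and Minkowski's inequality now give the claim.
\end{proof}

\section{Many Exposure Components}
\begin{proof}[Proof of Theorem~\ref{thm:exist}]
If $\VIF=\infty$, then $a_1=\sum_{k\ge2}x_ka_k$ for some $x$.
The functions $f_1(m)=m$ and $f_k(m)=-x_km$ give $Y\equiv0$.
They therefore produce the same data as the zero functions, while $\theta_{1,m}$ differs.

Now let $\VIF<\infty$ and $1\le\ell\le d$.
Let $U$ be a union of cells that includes every cell of size at most $d$, so that $\N_1\subseteq U$.
Call the remaining cells large.
For $|T|=\ell$, define
\[
\beta_T=\begin{cases}
u(T),&T\subseteq U,\\[2pt]
(-1)^{\ell-1-r}\,u(B)\big/\binom{|B|}{\ell-r},&|T\cap U|=r<\ell,\ T\setminus U\subseteq B\text{ for a large cell }B,\\[2pt]
0,&\text{otherwise.}
\end{cases}
\]
Fix $k$ and let $t=|\N_k\cap U|$.
We read $\binom{t-1}{\ell-1}$ as a polynomial in $t$, so that it equals $\sum_{r<\ell}(-1)^{\ell-1-r}\binom tr$.
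Each large cell is contained in $\N_k$ or disjoint from it.
Hence
\[
\langle\beta,a_k^{(\ell)}\rangle=\big[u(\N_k\cap U)+u(\N_k\setminus U)\big]\binom{t-1}{\ell-1}=\binom{d-1}{\ell-1}\I\{k=1\}.
\]
By \eqref{eq:vifdual}, $\VIF_\ell\le d\|\beta\|^2\big/\big[\ell\binom{d-1}{\ell-1}\big]$.

By Cauchy--Schwarz, the sets $T\subseteq U$ contribute at most $\ell\binom{|U|-1}{\ell-1}\sum_{j\in U}u_j^2$ to $\|\beta\|^2$.
For a large cell $B$, we have $1\le\ell-r<|B|$, and so $\binom{|B|}{\ell-r}\ge|B|$.
Its contribution is
\[
\sum_{r<\ell}\binom{|U|}r\frac{u(B)^2}{\binom{|B|}{\ell-r}}\le\ell\,|U|^{\ell-1}\sum_{j\in B}u_j^2 .
\]

Taking $U$ to be the union of all cells gives
\[
\frac{\VIF_\ell}{\VIF}\le\binom{N-1}{\ell-1}\Big/\binom{d-1}{\ell-1}=\prod_{i=1}^{\ell-1}\frac{N-i}{d-i}\le\binom{N-1}{d-1}.
\]
Taking $U$ as small as possible gives $|U|\le d2^K$ and $\VIF_\ell/\VIF\le(d2^K)^{d-1}$.
If $d<2K$, this is at most $2^{4K^2}$.
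If $d\ge2K$, then $\Pi\le2\,\VIF$ by \eqref{eq:intro}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In (a) and (b), we take a set $B$ of size $b\ge d$ that is disjoint from $\N_1$.
Every other $\N_k$ will be a subset of $\N_1\cup B$ that contains equal fractions of $\N_1$ and of $B$.
Then $\tilde u=\one_{\N_1}/d-\one_B/b$ is feasible in \eqref{eq:vifdual} for $\ell=1$, so
\begin{equation}\label{eq:vif2}
\VIF\le d\|\tilde u\|^2=(b+d)/b\le2 .
\end{equation}

\medskip\noindent\textbf{Part (a).}
Let $b$ be the largest power of two with $4(d+b)\le K$.
Then $b\ge d$ and $d+b>K/8$.
Take Sylvester--Hadamard matrices with columns indexed by $\N_1$ and by $B$.
Let $g$ and $g'$ be uniformly distributed nonconstant rows of the two matrices.
Couple them through their quantile functions, so that $(g,g')$ takes at most $d+b-3$ values.
With independent uniform signs $\varsigma,\varsigma'$, set
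\[
Z=\{j\in\N_1:\varsigma g_j=1\}\cup\{j\in B:\varsigma'g'_j=1\}.
\]
Let $\N_2,\dots,\N_K$ consist of $\N_1\cup B$ and all possible values of $Z$, with repetitions as needed.
Each $Z$ contains half of $\N_1$ and half of $B$.

Distinct columns of a Hadamard matrix are orthogonal.
So a pair of distinct units lies in $Z$ with probability $\frac14(1-\frac1{d-1})$ if both are in $\N_1$, with probability $\frac14(1-\frac1{b-1})$ if both are in $B$, and with probability $\frac14$ if there is one in each.
Let $\beta$ be feasible in \eqref{eq:vifdual} for $\ell=2$, and denote its sums over these three kinds of pairs by $1$, $x$ and $y$.
The constraint for $\N_1\cup B$ and the expectation of the constraint for $Z$ read
\[
1+x+y=0,\qquad 1+x+y-\frac1{d-1}-\frac x{b-1}=0 .
\]
Thus $x=-(b-1)/(d-1)$ and $y=(b-d)/(d-1)$.
By Cauchy--Schwarz within each kind of pair,
\[
\VIF_2\ge1+\frac{d(b-1)}{(d-1)b}+\frac{(b-d)^2}{2(d-1)b}\ge2+\frac{(b-d)^2}{2db}=\frac{(b+d)^2}{2db}.
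\]
With \eqref{eq:vif2}, we obtain $\Pi/\VIF\ge\VIF_2/\VIF\ge(b+d)/(2d)\ge K/(16d)$.

\medskip\noindent\textbf{Part (b).}
Let $b=N-d=md$, so that $m\ge d-1$.
Take all sets with $i$ elements in $\N_1$ and $mi$ elements in $B$, for $1\le i\le d$.
By Theorem~\ref{thm:exist}, the minimizer $\beta$ in \eqref{eq:vifdual} exists for $\ell=d$.
It is unique, so it is invariant under permutations of $\N_1$ and of $B$.
Write $\beta_i$ for its value on subsets of $\N_1\cup B$ with $i$ elements in $\N_1$, and define
\[
P(s,t)=\sum_{i=0}^d\beta_i\binom si\binom t{d-i}.
\]
This polynomial has degree at most $d$ and vanishes at the $d+1$ collinear points $(i,mi)$, $0\le i\le d$.
Hence $P=(s/d-t/b)\,Q$ for a polynomial $Q$ of degree at most $d-1$.

The polynomial $P$ also vanishes on the triangle of nonnegative integer points with $s+t\le d-1$.
Since $m\ge d-1$, the only point of this triangle on the line $t=ms$ is the origin.
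So $Q$ vanishes on the rest of the triangle.
The same is true of $\binom{s+t-1}{d-1}$, which is nonzero at the origin.
A polynomial of degree at most $d-1$ is determined by its values on the triangle, so $Q$ is a multiple of $\binom{s+t-1}{d-1}$.
The constraint $P(d,0)=1$ shows that the multiple is one.

Evaluating $P$ at the points with $s+t=d$ gives $\beta_T=\tilde u(T)$ for $T\subseteq\N_1\cup B$.
The coordinates of $\tilde u$ sum to zero, so
\[
\VIF_d=\Big[\binom{N-1}{d-1}-\binom{N-2}{d-2}\Big]\|\tilde u\|^2=\frac{N-d}{N-1}\binom{N-1}{d-1}\|\tilde u\|^2 .
\]
The claim follows from $N\ge2d$ and \eqref{eq:vif2}.

\medskip\noindent\textbf{Part (c).}
Start from the sets in (a), with $K$ so large that $\VIF_2>1/\delta$.
Replace each set $Z$ among $\N_2,\dots,\N_K$ by $m$ sets $Z\cup Z_1,\dots,Z\cup Z_m$.
Here each $Z_i$ consists of $|Z|$ new units that are used nowhere else.

Let $v=\sum_kx_ka_k$ for the new family.
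The new units contribute $\frac12\sum_{k\ge2}d_kx_k^2$ to $\|v\|^2$.
The old units contribute at least $\langle\tilde u,v\rangle^2/\|\tilde u\|^2\ge dx_1^2/2$.
Hence $\lambda_{\min}(R)\ge1/2$.

At order two, the vector of $Z\cup Z_i$ is the vector of $Z$ plus a remainder, and the $m$ remainders have disjoint supports.
Their average therefore has norm $O(m^{-1/2})$.
So any fixed linear combination of the old order-two vectors is approximated arbitrarily well by the new ones, and $\VIF_2>1/\delta$ still holds for large $m$.
Choose $x$ with $x_1=1$ that attains the distance in the definition of $\VIF_2$, and set $f_k=x_k\psi_{k,2}$.
Then $\Var(\sum_kf_k)=\Var(f_1)/\VIF_2<\delta\,\Var(f_1)$.
\end{proof}

\section{Unequal Treatment Probabilities}\label{app:unequal}
We use the following consequence of the matrix Chernoff inequality \citep[Theorem~1.1]{tropp2012}.
Let $X_j$ be independent positive semi-definite matrices of dimension at most $K$ with $\|X_j\|\le s$, and let $\mu=\lambda_{\min}(\sum_j\E X_j)$.
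Then
\begin{equation}\label{eq:chernoff}
\Prob\Big\{\lambda_{\min}\Big(\sum_jX_j\Big)\le\mu/2\Big\}\le K e^{-\mu/(8s)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:unequal}]
Write $F=\sum_kf_k(e_k)$.
For the lower bound, take linear $f_k$ with $f_1(m)=m$ that attain the distance in the definition of the VIF.
Then $\Var(f_1)\ge\eta d/2$ and $\Var(F)\le d/(4\,\VIF)$, so \eqref{eq:dual} gives $\Pi\ge2\eta\,\VIF$.

\medskip\noindent\textbf{Extracting fair coins.}
Generate the design as follows.
Independently place each $j$ in a set $J$ with probability $2\eta$.
For $j\in J$, let $z_j$ be a fair coin.
For $j\notin J$, let $z_j=1$ with probability $(p_j-\eta)/(1-2\eta)$.
A unit with $p_j=1/2$ may instead be placed in $J$ with probability one.
In either case, given $\mathbf z$, the events $\{j\in J\}$ are independent and have probability at least $\eta$.

Let $W_j$ record whether $j\in J$ and, if not, the value of $z_j$.
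Let $W=(W_j)$, and let $\chi_j$ be $z_j$ standardized.
The variables $\E[\chi_j\mid W_j]$ are independent and centered, with variance
\[
1-\frac{\Prob(j\in J)}{4p_j(1-p_j)}\le1-2\eta .
\]
Expanding any function $f$ in products of the $\chi_j$ gives $\Var(\E[f\mid W])\le(1-2\eta)\Var(f)$, as in \citet{witsenhausen1975}.
That is,
\begin{equation}\label{eq:gap}
\E\,\Var(f\mid W)\ge2\eta\,\Var(f).
\end{equation}

\medskip\noindent\textbf{Reduction to a Bernoulli design.}
Call $J$ \emph{good} if $\sum_{j\in J}v_j^2\ge(\eta/2)\|v\|^2$ for all $v\in L$, and \emph{bad} otherwise.
Given $W$, the sum $F$ follows an additive model for the sets $\N_k\cap J$ under a Bernoulli design with $p=1/2$.
If $J$ is good, these sets are nonempty and their VIF is at most $2\,\VIF/\eta$.

Suppose that this restricted model has price at most $\Pi_0$ for every good $J$, and that $\Prob(J\text{ bad}\mid\mathbf z)\le\eta$ for every $\mathbf z$.
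Then
\[
\E\big[\I\{J\text{ bad}\}\Var(f_1\mid W)\big]\le\E\big[\I\{J\text{ bad}\}(f_1-\E f_1)^2\big]\le\eta\,\Var(f_1).
\]
Combining this with \eqref{eq:gap} and Proposition~\ref{prop:dual},
\[
\eta\,\Var(f_1)\le\E\big[\I\{J\text{ good}\}\Var(f_1\mid W)\big]\le\Pi_0\,\E\,\Var(F\mid W)\le\Pi_0\Var(F).
\]
Hence $\Pi\le\Pi_0/\eta$.
We verify the two suppositions in each case of the theorem.

\medskip\noindent\textbf{Small leverages.}
Let $H_j$ be the $j$th column of $H$.
Given $\mathbf z$, apply \eqref{eq:chernoff} to $X_j=\I\{j\in J\}H_jH_j^T$, acting on $L$.
Here $\mu\ge\eta$ and $\|X_j\|\le H_{jj}$, so the leverage condition gives $\Prob(J\text{ bad}\mid\mathbf z)\le\eta$.
For good $J$, the leverages of the restricted model are at most $2H_{jj}/\eta\le1/4$, so its $\varepsilon_1$ is at most $1/4$.
By Theorem~\ref{thm:main}(a), we may take $\Pi_0=\frac43\cdot2\,\VIF/\eta$.
Thus $\Pi\le3\eta^{-2}\,\VIF$.

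\medskip\noindent\textbf{Arbitrary leverages.}
Let $m_0=8\eta^{-1}\log(2^K/\eta)$, and call a cell small if it has fewer than $m_0$ members.
Small cells contain at most $N_0=2^Km_0$ units in total.
Replace $p_j$ by $1/2$ for these units.
The density of the original design with respect to the new one lies between $(2\eta)^{N_0}$ and $2^{N_0}$.
Since $\Var(f)=\min_t\E(f-t)^2$, Proposition~\ref{prop:dual} shows that the original price is at most $\eta^{-N_0}$ times the new one.

Under the new design, always place the small cells in $J$.
Given $\mathbf z$, any other cell $B$ has $|B\cap J|<\eta|B|/2$ with probability at most $e^{-\eta|B|/8}\le\eta2^{-K}$, by the scalar Chernoff inequality.
Vectors in $L$ are constant on cells, so $J$ is good unless one of these events occurs.
Hence $\Prob(J\text{ bad}\mid\mathbf z)\le\eta$.
By Theorem~\ref{thm:exist}, we may take $\Pi_0=2^{4K^2+1}\VIF/\eta$.
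The theorem follows with $C(K,\eta)=2^{4K^2+1}\eta^{-N_0-2}$.
\end{proof}

\end{document}
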